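# Smaller Keys yet Less Identifiable Attention: A Sharp Precision Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights can explain the output of a Transformer head only if very different weights would have given a noticeably different output. Previous work showed that the weights are determined by the output when the sequence length $d_s$ is at most the value size $d_v$. For longer inputs, it postulated that they become more identifiable as the key size $d_k$ decreases. In this work, we find how accurately the output must be known in order to identify the weights of a random head with normalized queries and keys. Let $p$ be the least integer with $\binom{d_k+p}{p}\ge d_sd_k/d_v$. When $d_k\ge(\log d_s)^{1+\gamma}$ and $d_v/d_k$ is at least polylogarithmic, there is an all-or-nothing transition at relative accuracy $(p!)^{-1/2+o(1)}$ as $p\to\infty$. From a more accurate output, the attention matrix can be recovered with vanishing error. From a less accurate one, no method can be guaranteed to beat ignoring the output. When $p$ is bounded, which covers polynomial sequence lengths, constant accuracy suffices. In contrast, keys of constant size require polynomially many bits of accuracy. At finite precision, therefore, shrinking the key vector destroys identifiability.

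## 1 Introduction

A Transformer head (Vaswani et al., 2017) works in two phases. It first computes a row-stochastic matrix $A$ from queries and keys, and then returns the weighted averages $H=AV$ of the values. The entries of $A$ are often read as importance scores. Jain and Wallace (2019) challenged this reading by finding very different weights with almost the same prediction. Wiegreffe and Pinter (2019) replied that such alternatives should be producible by a model.

Brunner et al. (2020) formalized the issue as identifiability. They showed that when $d_s>d_v+1$, infinitely many stochastic matrices give the same $H$. Bhardwaj et al. (2021) observed that these matrices need not come from the first phase, whose logits have rank at most $d_k$. They proposed two remedies: make $d_v$ as large as the longest input, or make $d_k$ small. The second rests on their postulate that a tighter rank constraint leaves fewer alternatives.

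These analyses concern exact equality of outputs, whereas the empirical objection concerns approximate equality. Later work studies projections of $A$ that the output does determine (Sun and Marasović, 2021; Naim and Asher, 2024), and Naim and Asher argue that identifiability should be judged at finite precision. A separate line recovers the parameters of a network from its input–output function (Henry et al., 2025; Konda, 2026). We know of no earlier guarantee for recovering dense attention weights from one inexact output when $d_s\gg d_v$.

We give such a guarantee and a matching impossibility result. The analysis proceeds as follows.

- We expand the exponential in the softmax by degree. The part of degree $l$ has rank about $\binom{d_k+l}{l}$ and size about $1/\sqrt{l!}$.
- The keys have about $d_sd_k$ degrees of freedom, while a part of rank $R$ contributes $Rd_v$ numbers to the output. This suggests that the part of degree $p$ must be visible. With small keys the ranks grow slowly, so $p$ is large and this part is tiny.
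- We prove that seeing it is sufficient (§3.1) and necessary (§3.2).

Our contributions are:

- A sharp threshold for the accuracy needed to identify attention (Theorem 3.3). In particular, $O(\log d_s)$ bits suffice if $d_k\ge(\log d_s)^{1+\gamma}$, and fail if $d_k\le(\log d_s)^{1+o(1)}$, for the value sizes described in §5.
- Identifiability at constant accuracy for polynomial sequence lengths. This holds against every alternative head whose weights obey a moment bound (Theorem 3.7).
- On the other side of the threshold, alternative weights that the head itself produces, with nearly the same output and about half of the attention mass moved (Proposition 3.6).

The expansion by degree is standard for kernel matrices (Ghorbani et al., 2021; Lu and Yau, 2022). Related expansions have been used to compute attention (Alman and Song, 2023) and to describe its spectrum (Hayase and Karakida, 2026). Our net argument follows low-rank matrix recovery (Candès and Plan, 2011). Our lower bound is of rate–distortion type, as in Mao and Zhang (2024). The main new step is to show that the *difference* of two distant attention matrices cannot be close to low rank.

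## 2 Background

### 2.1 Identifiability

Structural identifiability asks whether exact observations determine a quantity. Practical identifiability asks whether imperfect observations determine it approximately (Raue et al., 2009). We study the second notion. As in earlier work, the values are known and the attention matrix is unknown. We measure the output before the final linear projection.

### 2.2 The Attention Head

Write $n=d_s$, $d=d_k$, $m=d_v$, $L=\log n$ and $\Lambda=\log L$. Limits are taken as $n\to\infty$, with $d$ and $m$ depending on $n$. "Whp" means with probability tending to one. Constants $c,C>0$ depend only on parameters declared fixed.

We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The Frobenius distance from $B$ to the matrices of rank at most $r$ is $\operatorname{tail}_r(B)$. Scalar functions and the product $\circ$ act entrywise.

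**The model.** Let $U,W\in\mathbb R^{n\times d}$ have independent rows $u_i,w_j$, uniform on the unit sphere. The queries and keys are $Q=\sqrt d\,U$ and $K=\sqrt d\,W$, as under query–key normalization (Henry et al., 2020). The values $V\in\mathbb R^{n\times m}$ are independent standard Gaussians. For a fixed $\beta>0$,

$$A=A(U,W)=\operatorname{softmax}\big(\beta QK^T/\sqrt d\big),\qquad H=AV.$$

The usual scaling is $\beta=1$. This law arises from Gaussian token embeddings and mutually orthogonal query, key and value projections. We compare attention matrices by the average total variation distance of their rows,

$$\operatorname{dist}(A,A')=\frac1{2n}\sum_{i,j}|A_{ij}-A'_{ij}|.$$

**The kernel.** Let $x=u_1\cdot w_1$ and $\xi=\sqrt d\,x$. The even moments of $\xi$ are at most those of a standard Gaussian. Let $\|\varphi\|_q$ denote the $L^q$ norm of $\varphi(x)$, and put

$$F(x)=e^{\beta\sqrt d\,x}/\mathbb Ee^{\beta\xi}.$$

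Then $nA=Z^{-1}F(UW^T)$, where $Z$ is diagonal and $Z_i$ is the average of row $i$ of $F(UW^T)$.

If $\Lambda^2d=o(n)$, the following hold whp.

- **(R1)** All singular values of $U$ and $W$ lie in $\sqrt{n/d}\,\big(1\pm\Lambda\sqrt{d/n}\big)$.
- **(R2)** $\max_i|Z_i-1|\le n^{-1/3}$ and $\|F(UW^T)\|_F\le2e^{\beta^2}n$.

The first is standard (§A.1). For the second, $\mathbb E(Z_i-1)^8\le Cn^{-4}$, so a union bound applies. The entries of $UW^T$ are pairwise independent by rotation invariance, so Chebyshev's inequality gives the norm bound.

Under (R2) we have $1\le\|A\|_F\le C$. Thus $\|H\|_F$ has order $\sqrt m$.

**Lemma 2.1.** *Let $\Lambda^2d=o(n)$. If $(U,W)$ and $(U',W')$ satisfy (R1) and (R2), then*

$$\operatorname{dist}(A,A')\le C\big(\|U-U'\|_F+\|W-W'\|_F\big)/\sqrt n.$$

*Proof.* By (R1), $\|UW^T-U'W'^T\|_F\le2\sqrt{n/d}\,(\|U-U'\|_F+\|W-W'\|_F)$. Sum the inequality $|F(x)-F(y)|\le\beta\sqrt d\,|x-y|(F(x)+F(y))$ over the entries, using Cauchy–Schwarz and (R2). Finally, normalize each row using $\|a/\|a\|_1-b/\|b\|_1\|_1\le2\|a-b\|_1/\|a\|_1$. ∎

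## 3 Identifiability of Attention

Call $\hat H$ an *$\varepsilon$-approximation* of $H$ if $\|\hat H-H\|_F\le\varepsilon\sqrt m$. Thus $\varepsilon$ is a relative error, and $\log_2(1/\varepsilon)$ is the number of bits of accuracy.

**Definition 3.1.** $A$ is *identifiable at accuracy $\varepsilon$* if some decoder $\hat A(\hat H,V)$ satisfies $\sup_{\hat H}\operatorname{dist}(\hat A(\hat H,V),A)\to0$ in probability. The supremum is over all $\varepsilon$-approximations.

**Definition 3.2.** $A$ is *masked at accuracy $\varepsilon$* if there are random matrices $\hat H$ and $\tilde W$ such that:

- $\hat H$ is whp an $\varepsilon$-approximation of $H$;
- $\tilde W$ has the law of $W$ and is independent of $(U,V,\hat H)$;
- $\operatorname{dist}(A,A(U,\tilde W))\to0$ in probability.

When $A$ is masked, seeing $\hat H$ lowers the best expected error by only $o(1)$, even for a decoder that is also given the queries.

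Put $R_l=\binom{d+l}{l}$, and define the *critical degree*

$$p=\min\{l:R_l\ge nd/m\}.$$

**Theorem 3.3.** *Fix $\beta,\gamma>0$ and suppose*

$$d\ge L^{1+\gamma},\qquad dL^{10}\le m\le n.\tag{1}$$

*(a) There is a constant $C$ such that $A$ is identifiable at every accuracy $\varepsilon=o\big(C^{-p}/\sqrt{p!}\big)$.*

*(b) If $p\to\infty$, then for each fixed $\eta\in(0,\frac12)$, $A$ is identifiable at accuracy $(p!)^{-1/2-\eta}$ and masked at accuracy $(p!)^{-1/2+\eta}$.*

### 3.1 $A$ is Identifiable below the Threshold

Assume (1) throughout this subsection, and set $r=\lceil ndL^2/m\rceil$. We first show that the values cannot hide a difference that is far from rank $r$.

**Lemma 3.4.** *Whp, every $A'=\operatorname{softmax}(Y)$ with $\operatorname{rank}Y\le d+1$ and $\max|Y_{ij}|\le n$ satisfies*

$$\frac{\|(A-A')V\|_F}{\sqrt m}\ge\frac{\operatorname{tail}_r(A-A')}{\sqrt2}-e^{-L^{3/2}}.$$

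*Proof.* Condition on $A$. Fix a matrix $\Delta$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\tau=\operatorname{tail}_r(\Delta)^2/r>0$. Put $\omega_i=\min(\sigma_i^2,\tau)$ and $S=\sum_i\omega_i$. Then $S\ge r\tau$: either the first $r$ weights equal $\tau$, or no later weight is truncated.

The variable $\|\Delta V\|_F^2$ dominates $\sum_i\omega_i\chi_i$, where the $\chi_i$ are independent chi-square variables with $m$ degrees of freedom. Since $\sum_i\omega_i^2\le\tau S$, the lower tail bound of §A.1 gives

$$\mathbb P\Big(\|\Delta V\|_F^2<\tfrac m2\operatorname{tail}_r(\Delta)^2\Big)\le e^{-mS/(16\tau)}\le e^{-ndL^2/16}.$$

By the singular value decomposition, each admissible $Y$ equals $X_1X_2^T$ with $X_1,X_2\in[-n,n]^{n\times(d+1)}$. Round the factors to a grid of spacing $e^{-2L^{3/2}}$. There are $\exp(O(ndL^{3/2}))$ grid points, so a union bound covers them all. Rounding changes $A'$ by at most $n^Ce^{-2L^{3/2}}$ in Frobenius norm. The claim follows because $\operatorname{tail}_r$ is 1-Lipschitz and $\|V\|\le n$ whp. ∎

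**Expansion by degree.** Let $z_l$ be the orthonormal polynomials for the law of $x$, so that $z_0=1$ and $z_1=\sqrt d\,x$. The matrix $z_l(UW^T)$ has rank at most $N_l$, the dimension of the spherical harmonics of degree $l$. Write

$$F=\sum_{l\ge0}a_lz_l,\qquad f_s=\sum_{l\ge s}a_lz_l.$$

Put $\nu=1$ for odd $s$ and $\nu=\sqrt s$ for even $s$. The appendix proves the following for $1\le s=o(L)$ and all unit vectors $w,w'$:

$$c^s/\sqrt{s!}\le a_s\le C,\qquad\|f_s\|_2\le Ca_s,\qquad\|f_s\|_8\le C3^sa_s,\tag{2}$$

$$\frac{ca_s}{\nu}|w-w'|\le\Big(\mathbb E_u\big(f_s(u\cdot w)-f_s(u\cdot w')\big)^2\Big)^{1/2}\le C\sqrt s\,a_s|w-w'|,\tag{3}$$

$$\mathbb E\|\varphi(UW^T)\|^2\le Cn^2\big(1/N_s+L^2/n\big)\quad\text{for }\varphi\in\{z_s,\ f_s/a_s\}.\tag{4}$$

**Choice of degree.** Let $s_0$ be least with $N_{s_0}\ge rL^2$. Take $s=s_0+1$ if $s_0$ is even and $d<L^3$, and $s=s_0$ otherwise.

For $l\le L$ we have $d/(2L)\le N_{l+1}/N_l\le d$ and $R_l/5\le N_l\le R_l$ (§A.2). Since $rL^2\le2ndL^4/m\le n$, it follows that

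$$s=O(L/\log L),\qquad s\le p+O(1).$$

Let $N_{<s}=\sum_{l<s}N_l$. The choice of $s$ gives four bounds:

$$\frac{\nu^2L}{d}\le L^{-\min(\gamma,1)},\qquad\frac{\nu^2r}{N_s}\le\frac1L,\qquad\frac{N_{<s}}{N_s}\le\frac{4L}{d},\qquad\nu^2N_{<s}\le2rL^5.$$

Also $r/n\le2L^{-8}$. With $\rho=\Lambda(d^{-1/2}+L^{-4})$, we obtain

$$\nu\sqrt s\,\rho\to0,\qquad\nu^2\Lambda\,(r+2N_{<s})\big(1/N_s+L^2/n\big)\to0.\tag{5}$$

**Regular heads.** Given $V$, call a pair $(U,W)$ with unit rows *regular* if it satisfies (R1), (R2) and the following.

- **(R3)** For every intersection of two halfspaces, the fraction of rows of $U$ in it is within $\Lambda\sqrt{d/n}$ of its uniform measure on the sphere. The same holds for $W$.
- **(R4)** $\|f_s(UW^T)\|_F\le\Lambda a_sn$ and $\|f_s(UW^T)\|^2\le\Lambda a_s^2n^2(1/N_s+L^2/n)$.
- **(R5)** $\|AV\|_F\le\Lambda\sqrt m$, $\ \sigma_d(W^TV)\ge\frac12\sqrt{nm/d}$, and $\|f_2(UW^T)V\|^2\le\Lambda n^2m(1/m+1/d^2+L^2/n)$.

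The true head is regular whp, by (2), (4), the bounds in §A.1 and Markov's inequality. Rotating $U$ and $W$ by the same orthogonal matrix changes neither regularity nor $A$.

**Proposition 3.5.** *Whp, every regular $(U',W')$ satisfies*

$$\operatorname{dist}(A,A')\le C^p\sqrt{p!}\;\frac{\|(A-A')V\|_F}{\sqrt m}+o(1),$$

*where the $o(1)$ is uniform in $(U',W')$.*

*Proof.* Work on the event that $(U,W)$ is regular and Lemma 3.4 holds. Let $\varepsilon=\|(A-A')V\|_F/\sqrt m$.

*Step 1: the linear term identifies the queries.* By (R2) and (R5), the matrix $E=(F(UW^T)-F(U'W'^T))V$ satisfies

$$\|E\|_F\le n\sqrt m\,(\varepsilon+2\Lambda n^{-1/3}).$$

Let $\Pi$ project onto the orthogonal complement of the span of $\mathbf 1$ and the columns of $U'$. Since $F=1+a_1\sqrt d\,x+f_2$,

$$\Pi E=a_1\sqrt d\,\Pi UW^TV+\Pi\big(f_2(UW^T)-f_2(U'W'^T)\big)V.$$

Multiply on the right by the projection onto the row space of $W^TV$. The last term then has rank at most $d$, so its Frobenius norm is at most $\sqrt d$ times its operator norm. Now (R5) and (1) give $\|\Pi U\|_F\le C\sqrt n\,(\varepsilon+\rho)$.

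Let $\Pi_0$ project onto the orthogonal complement of the columns of $U'$ alone. Then $\Pi_0-\Pi$ is a projection of rank at most one, and $\|U\|\le2\sqrt{n/d}$. So $\|\Pi_0U\|_F$ obeys the same bound.

Let $\bar U=U(U^TU)^{-1/2}$, and define $\bar U'$ likewise. In terms of their principal angles $\phi_i$,

$$\min_{O\text{ orthogonal}}\|\bar U-\bar U'O\|_F^2=2\sum_i(1-\cos\phi_i)\le2\sum_i\sin^2\phi_i=2\|\Pi_0\bar U\|_F^2.$$

By (R1), $\|U-\sqrt{n/d}\,\bar U\|_F\le\rho\sqrt n$, and likewise for $U'$. After replacing $(U',W')$ by $(U'O,W'O)$, we therefore have

$$e_U:=\|U-U'\|_F/\sqrt n\le C(\varepsilon+\rho).\tag{6}$$

Put $e_W=\|W-W'\|_F/\sqrt n$.

*Step 2: distant keys have distant high-degree parts.* Let $\bar f$ be $f_s$ clipped to $[-b,b]$, where $b=\Lambda10^sa_s$. By (2),

$$\|f_s-\bar f\|_2\le\|f_s\|_4^2/b=o(a_s/\nu).$$

The $s$-th derivative of $f_s$ equals that of $F$, which is positive. Hence $\bar f$ has at most $s$ monotone pieces. So $u\mapsto\bar f(u\cdot w)$ is an integral of halfspace indicators against a signed measure of total variation at most $3sb$.

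By (R3), the average of $(\bar f(u\cdot w)-\bar f(u\cdot w'))^2$ over the rows $u$ of $U$ differs from its spherical mean by at most

$$Cs^2b^2\Lambda\sqrt{d/n}=o(a_s^2/\nu^2),$$

uniformly in $w,w'$. To check the last estimate, use $100^s=n^{o(1)}$ when $d\le\sqrt n$. When $d>\sqrt n$, use $s=O(1)$ and $d/n\le L^{-10}$. The same bound holds for averages over the rows of $W'$.

Together with (3), this yields

$$\|\bar f(UW^T)-\bar f(UW'^T)\|_F\ge na_s\big(ce_W/\nu-o(1/\nu)\big),$$

$$\|\bar f(UW'^T)-\bar f(U'W'^T)\|_F\le na_s\big(C\sqrt s\,e_U+o(1/\nu)\big).$$

Let $B=f_s(UW^T)-f_s(U'W'^T)$. Clipping does not increase distances, so (5) and (6) give

$$\|B\|_F\ge na_s\big(ce_W/\nu-C\sqrt s\,\varepsilon-o(1/\nu)\big).\tag{7}$$

*Step 3: this difference is far from low rank.* The terms of degree below $s$ contribute a matrix of rank at most $2N_{<s}$ to $n(A-A')$, because rescaling rows preserves rank. By (R2) and (R4), the other terms contribute $B$, up to Frobenius error $4\Lambda a_sn^{2/3}$. Using (R4) and (5),

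$$n\operatorname{tail}_r(A-A')\ge\|B\|_F-\sqrt{r+2N_{<s}}\,\|B\|-4\Lambda a_sn^{2/3}\ge\|B\|_F-o(na_s/\nu).$$

Since $a_s\ge e^{-O(L)}$, the error term in Lemma 3.4 is $o(a_s/\nu)$. That lemma and (7) now give $e_W\le Cs\varepsilon/a_s+o(1)$. By (2) and $s\le p+O(1)$, we have $s/a_s\le C^p\sqrt{p!}$. Lemma 2.1 and (6) complete the proof. ∎

*Proof of Theorem 3.3(a).* The decoder returns the attention matrix of any regular head whose output is within $\varepsilon\sqrt m$ of $\hat H$. Whp the true head qualifies, and Proposition 3.5 applies with output error at most $2\varepsilon$. This also proves the first half of (b). ∎

### 3.2 $A$ is Masked above the Threshold (the cost of a small $d_k$)

The next result does not assume (1).

**Proposition 3.6.** *Let $d,m\ge1$ be arbitrary, and let $l\to\infty$ satisfy $mR_l\,l\log l=o(nd)$. There is $C=C(\beta)$ such that $A$ is masked at every accuracy $\varepsilon\ge C^l/\sqrt{l!}$.*

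*Moreover, there are keys $W'$ such that $(U,W',V)$ has the same law as $(U,W,V)$ and, whp, $A'=A(U,W')$ satisfies*

$$\|(A-A')V\|_F\le2\varepsilon\sqrt m,\qquad\operatorname{dist}(A,A')=\mu_d+o(1).$$

*Here $\mu_d\ge c(\beta)>0$, and $\mu_d\to\operatorname{erf}(\beta/2)$ as $d\to\infty$. In particular, $A$ is not identifiable at accuracy $\varepsilon$.*

*Proof.* The hypothesis implies $d^2=o(n)$, so (R1), (R2) and Lemma 2.1 are available.

*Step 1: compress the output.* For a function $\varphi$, define the $n\times(m+1)$ matrix

$$\Sigma_\varphi=\big[\varphi(UW^T)V/\sqrt{nm},\ \ \varphi(UW^T)\mathbf 1/n\big].$$

Measure such matrices in the norm $[\![\Sigma]\!]=(n^{-1}\sum_i|\Sigma_i|^4)^{1/4}$, where $\Sigma_i$ is row $i$. Jensen's inequality and the Gaussian fourth moment give $\mathbb E[\![\Sigma_\varphi]\!]^4\le8\|\varphi\|_4^4$.

Let $T$ be the Taylor polynomial of $F$ of degree $l-1$. Since $|F-T|\le|\beta\xi|^le^{\beta|\xi|}/l!$, we have

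$$\|F-T\|_4\le\tau:=C_0^l/\sqrt{l!}\to0.$$

Every column of $\Sigma_T$ is a polynomial of degree below $l$ evaluated at $u_1,\dots,u_n$. Hence $\Sigma_T$ lies in a space of dimension at most $2mR_l$ that depends only on $U$. Take a $\tau$-net $\mathcal N$ of the ball of radius $1/\tau$ in this space, with

$$\log|\mathcal N|\le2mR_l\log(3/\tau^2)=o(nd).$$

Let $\hat\Sigma=[\hat S,\hat Z]$ be the net point nearest to $\Sigma_T$. Whp $\Sigma_T$ lies in the ball, so $[\![\Sigma_F-\hat\Sigma]\!]=O(\tau)$ in probability. Define

$$\hat H_i=\sqrt{m/n}\;\hat S_i/\max(\hat Z_i,\tfrac12).$$

Under (R2), the same formula applied to $\Sigma_F$ gives $H$. By Cauchy–Schwarz,

$$\|H-\hat H\|_F/\sqrt m\le\big(2+4[\![\Sigma_F]\!]\big)[\![\Sigma_F-\hat\Sigma]\!].$$

With $C=2C_0$, the matrix $\hat H$ is therefore an $\varepsilon$-approximation whp.

*Step 2: decouple the keys.* Write $w_j=g_j/|g_j|$, where the $g_j$ are the rows of a standard Gaussian matrix $G$. Given $(U,V)$, conditioning on a value of $\hat\Sigma$ that has probability $\pi$ gives $G$ a law of relative entropy $\log(1/\pi)$ with respect to the standard Gaussian law.

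Apply Talagrand's inequality (§A.1) to each conditional law. This produces a standard Gaussian matrix $\tilde G$, independent of $(U,V,\hat\Sigma)$, with

$$\mathbb E\|G-\tilde G\|_F^2\le2\,\mathbb E\log|\mathcal N|=o(nd).$$

Let $\tilde W$ consist of its normalized rows. For each fixed $t>0$,

$$\frac{\mathbb E\|W-\tilde W\|_F^2}{n}\le4\,\mathbb P\big(|g_1|\le t\sqrt d\big)+\frac{4\,\mathbb E\|G-\tilde G\|_F^2}{t^2nd}\le Ct+o(1).$$

The left side thus tends to zero. By Lemma 2.1, $A$ is masked.

*Step 3: resample.* Let $(G',\tilde G')$ be a conditionally independent copy of $(G,\tilde G)$ given $(U,V,\hat\Sigma)$. Normalize rows to get $W'$ and $\tilde W'$. The same $\hat H$ is whp an $\varepsilon$-approximation of both $AV$ and $A'V$.

The matrices $U,\tilde W,\tilde W'$ are independent. Step 2 and the law of large numbers within each row give $\operatorname{dist}(A,A')=\mu_d+o(1)$ whp, where

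$$\mu_d=\tfrac12\mathbb E|F(x)-F(x')|$$

and $x'$ is an independent copy of $x$.

We have $\operatorname{Var}F\ge(\mathbb E\xi F)^2\ge\beta^2e^{-\beta^2}$ and $\|F\|_4\le C$. So Hölder's inequality gives $\mu_d\ge c$. As $d\to\infty$, $\mu_d$ tends to the Gini coefficient of a lognormal law, which is $\operatorname{erf}(\beta/2)$. ∎

*Proof of the second half of Theorem 3.3(b).* Take $l=\lfloor(1-\eta)p\rfloor$. Under (1) we have $p\le d$, so $R_j/R_{j-1}\ge2$ for $j\le p$. Hence

$$R_l\le2^{1-\eta p}R_{p-1}<2^{1-\eta p}\,nd/m,$$

and Proposition 3.6 applies. Finally, $C^l/\sqrt{l!}=(p!)^{-(1-\eta)/2+o(1)}\le(p!)^{-1/2+\eta}$. ∎

### 3.3 Alternatives from Arbitrary Queries and Keys

A decoder may confine its search to regular heads, but someone constructing alternative weights need not. At polynomial lengths, we can replace regularity by a moment bound. Call $A'$ *$M$-diffuse* if

$$\frac1{n^2}\sum_{i,j}\big[(nA'_{ij})^4+(nA'_{ij})^{-4}\big]\le M.$$

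The true weights and the alternatives of Proposition 3.6 are whp $M$-diffuse for some $M=M(\beta)$.

**Theorem 3.7.** *Fix $\alpha,\beta,\gamma,M$. Suppose $d\ge L^{1+\gamma}$ and $d^2L^{10}\le m\le n\le md^\alpha$, and let $\varepsilon\to0$. Whp, every $M$-diffuse $A'=\operatorname{softmax}(Q'K'^T)$ with $Q',K'\in\mathbb R^{n\times d}$ and $\|(A-A')V\|_F\le\varepsilon\sqrt m$ satisfies $\operatorname{dist}(A,A')=o(1)$, uniformly in $A'$.*

The matrices $Q',K'$ need not be normalized, and they may depend on $U,W,V$ in any way.

*Proof.* Keep $r=\lceil ndL^2/m\rceil$, so that

$$d\le r\le2\min\big(d^{\alpha+1}L^2,\ n/(dL^8)\big).$$

Put $\Phi_l=z_l(UW^T)$. For each fixed $l>\alpha+10$, (4) gives whp

$$\|\Phi_l\|\le nL^2\big(N_l^{-1/2}+n^{-1/2}\big)=o\big(n/(L\sqrt{dr})\big).\tag{8}$$

By pairwise independence, the empirical law of $\xi_{ij}=\sqrt d\,u_i\cdot w_j$ converges in probability to $N(0,1)$, together with its exponential moments.

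Every subsequence has a further subsequence along which, almost surely, these convergences hold and each of (8), (R2) and Lemma 3.4 holds eventually. Fix such a realization and any sequence of admissible $A'$. It suffices to find a subsequence on which $\operatorname{dist}(A,A')\to0$.

Define

$$\Theta=\log(nA')-\log F(UW^T),\qquad\Delta=nA'-F(UW^T)=F(UW^T)\circ(e^\Theta-1).$$

The matrix $\log(nA')$ has rank at most $d+1$ and entries of size $O(L)$. So $\operatorname{rank}\Theta\le2d+2$, and Lemma 3.4 with (R2) gives $\operatorname{tail}_r(\Delta)=o(n)$. Also $\|\Delta\|_F\le Cn$.

By Hölder's inequality, the average of $e^{3|\Theta_{ij}|}$ is bounded. Pass to a subsequence on which the empirical law of $(\xi_{ij},\Theta_{ij})$ converges to the law of a pair $(\zeta,\theta)$. Then $\zeta\sim N(0,1)$ and $\mathbb Ee^{3|\theta|}<\infty$. These moment bounds give uniform integrability in the limits below. As functions of $\xi$, the $z_l$ converge to the orthonormal Hermite polynomials $h_l$.

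*First test.* Since $\operatorname{rank}(\Theta\circ\Theta)\le(2d+2)^2$, we have $\|\Theta\circ\Theta\|_*\le Cdn$. By (8), $\langle\Phi_l,\Theta\circ\Theta\rangle=o(n^2)$. Thus $\mathbb E[h_l(\zeta)\theta^2]=0$ for all $l>\alpha+10$, which means that

$$\mathbb E[\theta^2\mid\zeta]=\pi_1(\zeta)$$

for a polynomial $\pi_1$.

*Second test.* Factor $\Theta=X_1X_2^T$ with $\|X_1\|_F^2=\|X_2\|_F^2=\|\Theta\|_*\le C\sqrt d\,n$. Set to zero the $O(n/L)$ rows of the factors whose squared norm exceeds $L\sqrt d$. Call the resulting product $\Theta^\circ$. It equals $\Theta$ except on $o(n^2)$ entries, where it vanishes.

For every matrix $B$ we have $\|\Theta^\circ\circ B\|_*\le L\sqrt d\,\|B\|_*$. This follows from the factorization when $B$ has rank one, and then by summation. Take $B$ to be the best rank-$r$ approximation of $\Delta$. By (8),

$$|\langle\Phi_l\circ\Theta^\circ,\Delta\rangle|\le\|\Phi_l\|\cdot L\sqrt d\cdot C\sqrt r\,n+\|\Phi_l\circ\Theta^\circ\|_F\operatorname{tail}_r(\Delta)=o(n^2).$$

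In the limit, $\mathbb E[h_l(\zeta)e^{\beta\zeta}\theta(e^\theta-1)]=0$ for all $l>\alpha+10$. Hence

$$\mathbb E[\theta(e^\theta-1)\mid\zeta]=e^{-\beta\zeta}\pi_2(\zeta)$$

for a polynomial $\pi_2$.

*Comparison.* For all real $\theta$ we have $\theta^2\le(1+|\theta|)\,\theta(e^\theta-1)$. Let $I_t$ be the event $t\le\zeta\le t+1$. Splitting at $|\theta|=t^3$ gives

$$\mathbb E[\pi_1(\zeta)\mid I_t]\le(1+t^3)\sup_{y\in[t,t+1]}e^{-\beta y}\pi_2(y)+\frac{Ce^{-t^3}}{\mathbb P(I_t)}.$$

The right side tends to zero as $t\to\infty$. A nonnegative polynomial with this property is zero, so $\theta=0$ almost surely. Therefore

$$\operatorname{dist}(A,A')\to\tfrac12\mathbb E\big[e^{\beta\zeta-\beta^2/2}|e^\theta-1|\big]=0.\qquad∎$$

## 4 Solutions to Identifiability

Within our model, the theorems refine both remedies of Bhardwaj et al. (2021).

**The value size can be far below the sequence length.** Take $d_k=\lfloor d_v^{1/3}\rfloor$. For every fixed $\alpha$, Theorems 3.3(a) and 3.7 apply with bounded $p$ at all lengths $d_v\le d_s\le d_v^\alpha$. With $d_k=\lceil L^2\rceil$ and $d_v=\lceil d_kL^{10}\rceil$, identifiability reaches lengths $\exp((1+o(1))d_v^{1/12})$, using $(\frac12+o(1))\log_2d_s$ bits of accuracy.

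**The key size must stay above $\log d_s$.** Decoupling $d_k$ from $d_v$ is what makes these guarantees possible. But reducing $d_k$ further pushes the information about the keys into terms of very high degree, which a small output error erases.

## 5 Results and Discussion

Suppose $m=n^{\lambda+o(1)}$ with $0\le\lambda<1$, and $m\ge dL^{10}$. The results then give the following requirements.

| Key size $d$ | Bits of accuracy needed to identify $A$ |
|---|---|
| fixed | at least $c_d\,(n/m)^{1/(d+1)}$ |
| at most $(\log n)^{1+o(1)}$ | more than any constant multiple of $\log n$ |
| $(\log n)^{a+o(1)}$ with $a>1$ | $\big(\frac{1-\lambda}{2(a-1)}+o(1)\big)\log_2n$, necessary and sufficient |
| at least $n^{c}$ | $O(1)$ for each fixed target error |

The first row is Proposition 3.6 with $l=\lfloor(n/m)^{1/(d+1)}/\log(n/m)\rfloor$. For the second, fix $b>0$ and take $l=\lceil3bL/\log L\rceil$. Then $R_l\le(e(d+l)/l)^l=n^{o(1)}$, so $A$ is masked at accuracy $n^{-b}$.

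For the third row, $\log R_l=l\log(d/l)+O(l)$ when $l\le d$. This gives $\log p!=(1-\lambda+o(1))L/(a-1)$, and Theorem 3.3(b) applies. In the last row $p$ is bounded, and Proposition 3.5 applies.

The results also say exactly when adversarial attention exists among diffuse heads. Assume $d\ge L^{1+\gamma}$ and $d^2L^{10}\le m\le n$. Then vanishing output error forces vanishing attention error **if and only if $d_s\le d_v\,d_k^{O(1)}$**. Sufficiency is Theorem 3.7. If the condition fails, then $p\to\infty$ along a subsequence, and Proposition 3.6 supplies alternatives. At $\beta=1$ these move a fraction $\operatorname{erf}(1/2)\approx0.52$ of the attention mass.

The theorems concern a single random, normalized head with no causal mask, at fixed $\beta$ and under worst-case output error. They do not address trained models, or the postulate of Bhardwaj et al. for exactly known outputs. The positive results do not cover $d_k=d_v$, their logarithmic factors are not optimized, and the decoder is an exhaustive search. For $d\le L^{1+o(1)}$ we prove lower bounds only.

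## 6 Conclusion

We determined the output accuracy at which the attention weights of a random head become identifiable. It is set by the degree at which the expansion of the softmax first carries as many numbers as the keys contain. Moderately large keys and wider values make attention stably identifiable at every polynomial length. Very small keys allow the head to produce substantially different weights with almost the same output.

## Appendix A: Background on Random Matrices and Spherical Harmonics

### A.1 Probability Bounds

We use the following published results. The first three are in Vershynin (2018).

1. If an $n\times d$ matrix has independent isotropic rows of bounded sub-Gaussian norm, its singular values lie in $\sqrt n\pm C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.
2. For fixed $B$ and standard Gaussian $V$ with $m$ columns, $\mathbb E\|BV\|^2\le C(\|B\|_F^2+m\|B\|^2)$. This is Chevet's inequality combined with Gaussian concentration.
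3. Over a class of VC dimension $D$, the expected maximal deviation of the empirical measure of $n$ independent points is at most $C\sqrt{D/n}$. Intersections of two halfspaces in $\mathbb R^d$ have $D=O(d)$.
4. For independent standard Gaussians $g_i$ and weights $\omega_i\ge0$, $\mathbb P\big(\sum_i\omega_i(g_i^2-1)\le-2\|\omega\|_2\sqrt t\big)\le e^{-t}$ (Laurent and Massart, 2000).
5. For independent positive semidefinite $N\times N$ matrices $X_j$, $\mathbb E\|\sum_jX_j\|\le2\|\sum_j\mathbb EX_j\|+C\log(2N)\,\mathbb E\max_j\|X_j\|$ (Tropp, 2016).
6. A law with relative entropy $h$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2h$ (Talagrand, 1996).

### A.2 Spherical Harmonics

Let $d$ be large. Let $P_l$ be the Gegenbauer polynomial with $P_l(1)=1$, so that $z_l=\sqrt{N_l}\,P_l$. The following identities are classical (Atkinson and Han, 2012).

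**Dimensions.**

$$N_l=\binom{d+l-2}{l}+\binom{d+l-3}{l-1},\qquad\frac{N_{l+1}}{N_l}=\frac{(d+2l)(d+l-2)}{(d+2l-2)(l+1)}.$$

**Addition formula.** There are unit vectors $Y_l(u)\in\mathbb R^{N_l}$ with $P_l(u\cdot w)=Y_l(u)\cdot Y_l(w)$, $\ \mathbb EY_lY_l^T=I/N_l$, and $\mathbb EY_lY_k^T=0$ for $k\ne l$. Hence

$$\mathbb E_u\,z_l(u\cdot w)z_k(u\cdot w')=\delta_{lk}P_l(w\cdot w').\tag{9}$$

**Laplace's formula.** $P_l(x)=\mathbb E(x+i\sqrt{1-x^2}\,y)^l$, where $y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

**Derivative bound.** $|P_l'|\le l(l+d-2)/(d-1)$ on $[-1,1]$.

**Rodrigues' formula.** $\mathbb E_d[\varphi P_l]=\mathbb E_{d+2l}[\varphi^{(l)}]/D_l$, where $D_l=d(d+2)\cdots(d+2l-2)$. Here $\mathbb E_k$ averages over a coordinate of a uniform unit vector in $\mathbb R^k$.

### A.3 Proofs of (2)–(4)

*Proof of (2).* For $k\ge d$ we have $1\le\mathbb E_ke^{\beta\sqrt d\,x}\le e^{\beta^2/2}$. By Rodrigues' formula, $a_l$ is therefore within a factor $e^{\beta^2/2}$ of $b_l=\sqrt{N_l}\,(\beta\sqrt d)^l/D_l$. Moreover,

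$$\frac{b_{l+1}^2}{b_l^2}=\frac{\beta^2}{l+1}\cdot\frac{d(d+l-2)}{(d+2l)(d+2l-2)}.$$

The last factor is at most one, and at least $1/6$ when $l\le d$. This gives the bounds on $a_s$, as well as

$$a_{s+j}\le Ca_s\beta^j/\sqrt{j!},\qquad a_{s+1}\ge ca_s/\sqrt s.\tag{10}$$

Let $x_1,x_2$ be two coordinates of a uniform unit vector in $\mathbb R^d$. Laplace's formula and Jensen's inequality give

$$\mathbb EP_l^8\le\mathbb E(x_1^2+x_2^2)^{4l}=\frac{16^l(4l)!}{D_{4l}}\le\frac{16^l(4l)!}{D_l^4}.$$

Since $N_l\le D_l/l!$ and $(4l)!\le4^{4l}(l!)^4$, we get $\|z_l\|_8\le3^l$. Summing with (10) bounds both norms of $f_s$. ∎

*Proof of (3).* Put $t=w\cdot w'$, so that $|w-w'|^2=2(1-t)$. By (9), the mean square in (3) equals

$$2\sum_{l\ge s}a_l^2\big(1-P_l(t)\big).$$

The derivative bound and (10) give the upper estimate.

For the lower estimate, keep only the odd $l\in\{s,s+1\}$. By (10), it suffices to show $1-P_l(t)\ge(1-t)/32$. This is clear for $l=1$. For $3\le l\le d$, Laplace's formula gives

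$$|P_l(t)|\le\mathbb E\big(1-(1-t^2)(1-y^2)\big)^{l/2},\qquad\mathbb Ey^2\le\tfrac12.$$

There are three cases.

- If $t\ge-1/2$, then $1-P_l(t)\ge(1-t^2)/2\ge(1-t)/4$.
- If $1+t\le1/(2l)$, then $P_l(t)\le0$, because $P_l(-1)=-1$ and $|P_l'|\le2l$.
- Otherwise $1-t^2\ge1/(2l)$, and $|P_l(t)|\le\mathbb Ee^{-(1-y^2)/4}\le15/16$. ∎

*Proof of (4).* Write $\varphi=\sum_{l\ge s}c_lz_l$ and $\Phi=\varphi(UW^T)$. For both choices of $\varphi$, the estimates above give

$$\sum_lc_l^2\le C,\qquad\sum_llc_l^2\le Cs,\qquad\|\varphi\|_8\le C3^s.$$

Given $U$, the columns $\Phi_j$ are independent. By (9), their second moment matrix is $\Gamma=\sum_lc_l^2P_l(UU^T)$. Bound 5 of §A.1 gives

$$\mathbb E\|\Phi\|^2\le2n\,\mathbb E\|\Gamma\|+CL\,\mathbb E\max_j|\Phi_j|^2.$$

Apply the same bound to $\sum_iY_l(u_i)Y_l(u_i)^T$, using $N_l\le n^l$. This yields $\mathbb E\|P_l(UU^T)\|\le2n/N_l+ClL$. Hence $\mathbb E\|\Gamma\|\le C(n/N_s+sL)$.

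Each $|\Phi_j|^2$ is a sum of $n$ independent copies of $\varphi(x)^2$, so its fourth central moment is at most $Cn^2\|\varphi\|_8^8$. Therefore

$$\mathbb E\max_j|\Phi_j|^2\le Cn+Cn^{3/4}9^s\le Cn,$$

since $s=o(L)$. Combining the estimates proves (4). ∎
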